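\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ad}{Ad}
\newcommand{\e}{\mathrm{e}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Esp}{E_{\mathrm{sp}}}
\newcommand{\Estr}{E_{\mathrm{str}}}
\newcommand{\Efb}{E_{\mathrm{fb}}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}

\begin{document}

\title[Sphere-Packing Bounds with Sublinear Quantum Memory]{Quantum Sphere-Packing Bounds for Receivers with Sublinear Quantum Memory}
\author{Claude}
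\date{Autonomous unpublished manuscript}

\begin{abstract}
We bound the error probability of classical-quantum channels, with finite input alphabet and finite-dimensional outputs, when the receiver processes the $n$ outputs in order of arrival and stores only $o(n)$ qubits. Without this restriction, Dalai's sphere-packing exponent is exact at high rates. First, at every rate strictly between the order-zero R\'enyi capacity $C_0$ and the capacity $C$, we prove a finite blocklength bound in which the Petz divergence is replaced by the sandwiched one (reversed below order $1/2$). The bound allows classical feedback. Its exponent is strictly below Dalai's for pure-state channels and for noncommuting binary-input channels, so on these channels Dalai's exponent requires linear quantum memory. Second, for every pure-state channel with $C_0<C$ used without feedback, the exponent at rate $C-\Delta$ is $O(\Delta^2\log\log(1/\Delta)/\log(1/\Delta))$, a vanishing fraction of the unrestricted exponent. Finally, for binary pure-state channels with feedback, the exponent of the first bound is exact at all rates close enough to capacity. The second result rests on a converse for list decoding with exponentially large lists.
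\end{abstract}

\maketitle

\section{Introduction}

At a rate $R$ below the capacity $C$ of a memoryless channel, the optimal error probability $\epsilon^*(n,R)$ decays exponentially in the blocklength $n$. The exponent is the \emph{reliability function} $E(R)$. For classical channels, the sphere-packing bound \cite{SGB67,Har68} and the random coding bound \cite{Gal68} determine it at high rates.

For a classical-quantum (c-q) channel $\W:x\mapsto W_x$, sphere-packing bounds were found by Winter \cite{Win99} and by Dalai \cite{Dal13}. Cheng, Hsieh and Tomamichel \cite{CHT19} showed that the two exponents differ only in the choice of a R\'enyi divergence. Dalai's exponent, the stronger one, is
\begin{equation}\label{eq:Esp}
\Esp(R)=\sup_{0<\alpha<1}\frac{1-\alpha}{\alpha}\Big(\min_\sigma\max_x D_\alpha(W_x\|\sigma)-R\Big),
\end{equation}
where $D_\alpha$ is the Petz divergence. They also proved that $\epsilon^*(n,R)\ge n^{-O(1)}\e^{-n\Esp(R)}$ for $C_0<R<C$, where $C_0$ is the R\'enyi capacity of order zero. Above the critical rate, $\Esp(R)$ is achievable. This is due to Burnashev and Holevo \cite{BH98} for pure states, and to Renes \cite{Ren25} and Li and Yang \cite{LY25} in general. For unrestricted receivers, the exponent in \cite{CHT19} therefore cannot be improved at high rates.

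The decoders in these works act jointly on all $n$ outputs. Approaching capacity does not require this, since one can measure short blocks and add a classical outer code \cite{For66,CGZ16}. We ask how far the sphere-packing bound can be improved for a \emph{streaming receiver} that stores $o(n)$ qubits and has unlimited classical resources. Write $\Estr(R)$ for the reliability function of such receivers, and $\Efb(R)$ for its value with classical feedback. For a classical channel, $\Estr=E$.

Our first result is that, for every c-q channel and $C_0<R<C$,
\begin{equation}\label{eq:first}
\Estr(R)\le\Efb(R)\le\Esp^*(R)\le\Esp(R)
\end{equation}
(Theorem~\ref{theo:sandwiched}). Here $\Esp^*$ is given by Eq.~\eqref{eq:Esp} with the sandwiched divergence for $\alpha\ge1/2$ and its reverse for $\alpha<1/2$. The last inequality is strict for pure-state channels and for binary-input channels with noncommuting outputs (Proposition~\ref{prop:strict}).

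Our main result is that, without feedback, the improvement is by an unbounded factor. For every pure-state channel with $C_0<C$, as $\Delta\downarrow0$,
\begin{equation}\label{eq:second}
\Estr(C-\Delta)=O\Big(\frac{\Delta^2}{\omega(\Delta)}\Big),\qquad \omega(t):=\frac{\log(1/t)}{\log\log(1/t)}
\end{equation}
(Theorem~\ref{theo:pure}), whereas $E(C-\Delta)=\Omega(\Delta^2)$. These receivers thus reach capacity, but the usual quadratic law for the exponent fails for them. Concatenation gives $\Estr(C-\Delta)=\Omega(\Delta^3)$. We do not determine the exact order, and we do not prove Eq.~\eqref{eq:second} for mixed states.

Our third result shows that Eq.~\eqref{eq:first} is tight for binary pure-state channels with feedback: there $\Efb(R)=\Esp^*(R)$ on an interval of rates ending at $C$ (Theorem~\ref{theo:feedback}). Table~\ref{table} summarizes the situation for these channels.

\begin{table}[ht]
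\centering
\begin{tabular}{@{}llll@{}}
\toprule
Quantum memory & Feedback & Reliability function & Source\\
\midrule
unlimited & no & $\Esp(R)=\Theta(\Delta^2)$ & \cite{BH98,Dal13}\\
$o(n)$ & yes & $\Esp^*(R)=\Theta(\Delta^2)$, strictly below $\Esp(R)$ & Theorems~\ref{theo:sandwiched}, \ref{theo:feedback}\\
$o(n)$ & no & $\Omega(\Delta^3)$ and $O(\Delta^2/\omega(\Delta))$ & Theorem~\ref{theo:pure}\\
\bottomrule
\end{tabular}
\medskip
\caption{Two distinct nonorthogonal pure states, at rate $R=C-\Delta$ with $\Delta$ small.}\label{table}
\end{table}

The closest earlier work is by Watanabe, Hayashi, Matsuura and Cheng \cite{WHMC26}. They obtain a sandwiched sphere-packing exponent at high rates for unitarily invariant decoders, and achieve it with universal codes. Their loss comes from ignorance of the channel. Our receiver knows the channel and need not have any symmetry. For one fixed measurement repeated on short blocks, without feedback, the bound $\Esp^*$ follows at once from the classical bound and data processing. Theorem~\ref{theo:sandwiched} also covers long blocks, adaptivity, feedback, and quantum states carried through the whole transmission. Chung, Guha and Zheng \cite{CGZ16} give achievable rates for block measurements. Dalai, Girardi and Lami \cite{DGL26} found that zero-error list decoding over pure-state channels can fall short of the sphere-packing prediction, with lists of fixed size. We know of no earlier converse of the type \eqref{eq:second}.

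The proofs of both converses have three steps: (i) cut the transmission into blocks that are long compared with the memory; (ii) bound the classical R\'enyi divergence between the outcomes of one block and a dummy distribution; (iii) chain the blocks by a change of measure. For Eq.~\eqref{eq:second}, step (ii) needs a new fact about pure-state channels (Theorem~\ref{theo:list}). If a code of length $k$ and rate $C-t/2$ is decodable, then even with lists of size $\e^{\omega(t)tk/64}$ its error exponent is $O(t^2)$. On a classical channel, such lists raise the exponent of a random code to order at least $\omega(t)^2t^2$. So a measurement that decodes a block cannot also pass good soft information to an outer decoder.

Section~\ref{sec:notation} fixes the notation and the model, and Section~\ref{sec:relation} compares $\Esp^*$ with $\Esp$. Section~\ref{sec:main} proves the general bound, Section~\ref{sec:pure} treats pure-state channels, and Section~\ref{sec:feedback} gives the feedback scheme. Section~\ref{sec:conclusion} lists what remains open. Two auxiliary lemmas are proved in the appendices.

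\section{Notation and Preliminaries}\label{sec:notation}

The input alphabet $\X$ is finite, the output space $\Hs$ has dimension $d<\infty$, and logarithms are natural. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_r$ for the Schatten norm. For $\x\in\X^k$ and a family $(X_a)_{a\in\X}$ of vectors, operators or maps, put $X_\x:=X_{x_1}\otimes\cdots\otimes X_{x_k}$. Identities on further tensor factors are omitted. Hamming distance is denoted by $d_H$. A \emph{pure-state channel} has $W_x=\proj{\psi_x}$ for all $x$.

\subsection{Divergences and Error-Exponent Functions}
For $\rho,\sigma\ge0$, $\alpha\in(0,1)$ and $z:=\max\{\alpha,1-\alpha\}$, let
\[
Q_\alpha(\rho\|\sigma):=\Tr[\rho^\alpha\sigma^{1-\alpha}],\qquad
Q^*_\alpha(\rho\|\sigma):=\Tr\Big[\big(\sigma^{\frac{1-\alpha}{2z}}\rho^{\frac{\alpha}{z}}\sigma^{\frac{1-\alpha}{2z}}\big)^z\Big].
\]
Put $D_\alpha:=\frac1{\alpha-1}\log Q_\alpha$ and $D^*_\alpha:=\frac1{\alpha-1}\log Q^*_\alpha$, and let $D$ be the relative entropy. For $\alpha\ge1/2$, $D_\alpha^*$ is the sandwiched divergence \cite{MDS13,WWY14}. The other orders satisfy $Q^*_\alpha(\rho\|\sigma)=Q^*_{1-\alpha}(\sigma\|\rho)$. We use the following known facts.

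\begin{lemm}\label{lemm:Q}
Let $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] $Q^*_\alpha$ is multiplicative under tensor products and additive under direct sums. It is jointly concave, and it does not decrease when a quantum channel is applied to both arguments \cite{FL13}.
\item[(b)] $Q_\alpha(\rho\|\sigma)\le Q^*_\alpha(\rho\|\sigma)$ by the Araki--Lieb--Thirring inequality, with equality if and only if $\rho$ and $\sigma$ commute \cite{Hia94}.
\end{enumerate}
\end{lemm}

Define $C_\alpha:=\min_\sigma\max_xD_\alpha(W_x\|\sigma)$ and $C^*_\alpha:=\min_\sigma\max_xD^*_\alpha(W_x\|\sigma)$, with $\sigma$ ranging over states, and let
\[
\Esp^*(R):=\sup_{0<\alpha<1}\frac{1-\alpha}{\alpha}(C^*_\alpha-R).
\]
The map $\alpha\mapsto C_\alpha$ is continuous and nondecreasing, with limits $C_0$ at $0$ and $C$ at $1$ \cite{MO17,CHT19}. By Lemma~\ref{lemm:Q}, $0\le C^*_\alpha\le C_\alpha\le C$. For pure $W_x$, Jensen's inequality gives $D_\alpha(W_x\|\sigma)\ge-\log\Tr[W_x\sigma]$. Hence, for a pure-state channel and any input distribution $P$,
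\begin{equation}\label{eq:C0}
C_0\ge-\log\|\sigma_P\|,\qquad \sigma_P:=\sum_xP(x)W_x.
\end{equation}

\subsection{Streaming Receivers and Channel Coding}
A \emph{streaming receiver with memory $m$} has a quantum register $\K$ with $\log\dim\K\le m$, prepared in a fixed state. When the $i$-th output arrives, the receiver applies an instrument from $\Hs\otimes\K$ to $\K$ with finitely many outcomes, and appends the outcome $y_i$ to a classical \emph{record}. The instrument may depend arbitrarily on $i$ and $y_1,\dots,y_{i-1}$. The decision is a function of the final record.

A code has $M\ge\e^{nR}$ equiprobable messages $w$. Without feedback, the inputs are functions of $w$. With feedback, the $i$-th input may also depend on $y_1,\dots,y_{i-1}$. Let $\epsilon_{\mathrm{str}}(n,R,m)$ and $\epsilon_{\mathrm{fb}}(n,R,m)$ be the infima of the average error probability in the two cases. Define
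\[
\Estr(R):=\lim_{\theta\downarrow0}\,\limsup_{n\to\infty}\,-\frac1n\log\epsilon_{\mathrm{str}}(n,R,\theta n),
\]
and define $\Efb(R)$ in the same way. These quantities bound the exponent of every sequence of codes with memory $o(n)$.

\section{Relation between the Sandwiched and Petz Sphere-Packing Exponents}\label{sec:relation}

\begin{prop}\label{prop:strict}
Let $C_0<R<C$. Then $\Esp^*(R)\le\Esp(R)$. The inequality is strict if $\W$ is a pure-state channel, or if $|\X|=2$ and the two outputs do not commute.
\end{prop}

\begin{proof}
The inequality follows from $C^*_\alpha\le C_\alpha$. Suppose that it is an equality. Since $Q^*_\alpha(W_x\|\sigma)$ is jointly continuous in $(\alpha,\sigma)$, the function $\frac{1-\alpha}{\alpha}(C^*_\alpha-R)$ is continuous. It is negative near $0$ and tends to $0$ at $1$. Its supremum $\Esp(R)>0$ is therefore attained at some $\alpha$, and there $C_\alpha^*=C_\alpha>R$.

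Put $Q:=\e^{-(1-\alpha)C_\alpha}$. By concavity and the minimax theorem, some $P$ satisfies $\sum_xP(x)Q^*_\alpha(W_x\|\sigma')\le Q$ for all states $\sigma'$. Let $\sigma$ attain $C_\alpha$, so that $Q\le Q_\alpha(W_x\|\sigma)\le Q^*_\alpha(W_x\|\sigma)$ for all $x$. Both inequalities must be equalities when $P(x)>0$, and such $W_x$ then commute with $\sigma$. Moreover, $\sigma$ maximizes $\sum_xP(x)\Tr[W_x^\alpha\sigma'^{1-\alpha}]$ over $\sigma'$. The equality case of H\"older's inequality gives
\begin{equation}\label{eq:fixed}
\sum_xP(x)W_x^\alpha=Q\,\sigma^\alpha .
\end{equation}

If $P$ were a point mass, Eq.~\eqref{eq:fixed} would force $Q=1$, which is false. So when $|\X|=2$, both inputs appear in Eq.~\eqref{eq:fixed}, and the two outputs commute.

If the outputs are pure, each $\psi_x$ with $P(x)>0$ is an eigenvector of $\sigma$ with eigenvalue $\e^{-C_\alpha}$. By Eq.~\eqref{eq:fixed} these vectors span the support of $\sigma$, and $\|\sigma_P\|=\e^{-C_\alpha}$. Then Eq.~\eqref{eq:C0} gives $C_0\ge C_\alpha>R$, a contradiction.
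\end{proof}

\section{Finite Blocklength Sphere-Packing Bound for Streaming Receivers}\label{sec:main}

\begin{theo}[Sandwiched Sphere-Packing Bound]\label{theo:sandwiched}
Let $\W$ be a c-q channel and $C_0<R<C$. There are $A,\theta_0>0$, depending only on $\W$ and $R$, such that whenever $\theta:=(m+\log(n+1))/n\le\theta_0$,
\[
\epsilon_{\mathrm{fb}}(n,R,m)\ge\exp\big\{-n\big[\Esp^*(R)+A\theta^{1/3}\big]\big\}.
\]
In particular, $\Estr(R)\le\Efb(R)\le\Esp^*(R)$.
\end{theo}

Together with Proposition~\ref{prop:strict}, this gives the following.

\begin{coro}[Linear Memory Is Necessary]
Let $\W$ be a pure-state channel, or a binary-input channel with noncommuting outputs, and let $C_0<R<C$. There is $c>0$ such that streaming codes of rate $R$ with error probability at most $\e^{-n\Esp(R)+o(n)}$ have memory at least $cn$ for all large $n$, with or without feedback.
\end{coro}

\subsection{Converse Bounds for Blocks of Outcomes}
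Split the record into $N:=\lceil n/k\rceil$ blocks of $k\le n$ channel uses, padding the last block with ignored uses. Then
\begin{equation}\label{eq:N}
Nk\le n+k,\qquad k\sqrt N\le\sqrt{2nk}.
\end{equation}
Let $p=p(\cdot|w,\y)$ be the law of the outcomes of a block, given the message $w$ and the earlier record $\y$. Only pairs $(w,\y)$ of positive probability are considered.

The first proposition is classical. It applies the tilting argument of \cite{SGB67,Har68} block by block, as is done for channels with feedback in \cite{Nak19b}.

\begin{prop}[Chaining]\label{prop:chain}
Let $\alpha_0\in(0,1)$ and $r,E\ge0$. Suppose that there are distributions $q=q(\cdot|\y)$, independent of the message, such that for all blocks and all $(w,\y)$,
\begin{equation}\label{eq:chain}
p\le(\e d)^kq,\qquad D_{\alpha_0}(p\|q)\le kr,\qquad \sup_{\alpha_0\le\alpha<1}\frac{1-\alpha}{\alpha}\big(D_\alpha(p\|q)-kr\big)\le kE.
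\end{equation}
There is a constant $K_0$, depending only on $d$ and $\alpha_0$, such that if $\log M\ge Nkr+K_0k\sqrt N$, then the average error probability is at least $\exp\{-NkE-K_0k\sqrt N\}$.
\end{prop}

\begin{proof}
Let $v_\alpha\propto p^\alpha q^{1-\alpha}$, so that $v_1=p$. For $\alpha<1$,
\[
D_\alpha(p\|q)=D(v_\alpha\|q)+\frac{\alpha}{1-\alpha}D(v_\alpha\|p).
\]
Thus $D(v_{\alpha_0}\|q)\le kr$. If $D(p\|q)\le kr$, take $\alpha=1$. Otherwise, by continuity, take $\alpha\in[\alpha_0,1)$ with $D(v_\alpha\|q)=kr$. In both cases $v:=v_\alpha$ satisfies $D(v\|q)\le kr$ and $D(v\|p)\le kE$.

Put $Z:=\log(p/q)$ and $b:=\log(\e d)$. We have $Z\le bk$, and $v\le q\,\e^{\alpha Z+bk}$ because $D_\alpha(p\|q)\le bk$. So $v(Z\le-z)\le\e^{bk-\alpha_0z}$ for $z\ge0$, and $\mathbb{E}_v[Z^2]\le K_1^2k^2$ for some $K_1=K_1(d,\alpha_0)$. Both $\log(v/q)$ and $\log(v/p)$ are affine in $Z$ with slope at most $1$ in modulus, so their variances under $v$ are at most $K_1^2k^2$.

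Let $\mathbb{V}_w$, $\mathbb{P}_w$ and $\mathbb{Q}$ be the laws of the whole record generated by $v$, $p$ and $q$. Put $\Gamma:=2K_1k\sqrt N$. By Chebyshev's inequality for martingales, the event
\[
\mathcal{E}_w:=\big\{\log(\mathbb{V}_w/\mathbb{Q})\le Nkr+\Gamma,\ \ \log(\mathbb{V}_w/\mathbb{P}_w)\le NkE+\Gamma\big\}
\]
has $\mathbb{V}_w(\mathcal{E}_w)\ge1/2$. Take $K_0:=2K_1+\log4$. The decoding sets $\mathcal{Y}_w$ are disjoint, so
$\sum_w\mathbb{V}_w(\mathcal{E}_w\cap\mathcal{Y}_w)\le\e^{Nkr+\Gamma}\le M/4$. Therefore
\[
\frac1M\sum_w\mathbb{P}_w(\mathcal{Y}_w^c)\ge\e^{-NkE-\Gamma}\,\frac1M\sum_w\mathbb{V}_w(\mathcal{E}_w\setminus\mathcal{Y}_w)\ge\frac14\,\e^{-NkE-\Gamma}.\qedhere
\]
\end{proof}

The dummy distribution resets the memory at the start of each block. The average over states in its construction is a device from universal coding \cite{Hay09}, and the induction over channel uses is the amortization argument of \cite{WBHK20}.

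\begin{prop}[A Dummy Distribution for All Orders]\label{prop:dummy}
Put $\delta:=(m+d^2\log(k+1))/k$. For each earlier record $\y$ there is a distribution $q$ such that, for all messages and with or without feedback,
\[
p\le\e^{k\delta}d^kq\qquad\text{and}\qquad D_\alpha(p\|q)\le k(C^*_\alpha+\delta)\quad\text{for all }\alpha\in(0,1).
\]
\end{prop}

\begin{proof}
Let $q_\sigma$ be the law of the outcomes of the block when the memory starts in $\pi:=\one/\dim\K$ and every channel output is replaced by $\sigma$. Let $q$ be the average of $q_\sigma$ under normalized Lebesgue measure on states. For fixed $\sigma$, the states $\sigma'\ge\frac{k}{k+1}\sigma$ form a set of measure $(k+1)^{1-d^2}$. Each satisfies $q_{\sigma'}\ge(\frac k{k+1})^kq_\sigma\ge q_\sigma/(k+1)$. Hence
\begin{equation}\label{eq:universal}
q\ge(k+1)^{-d^2}q_\sigma\quad\text{for every }\sigma.
\end{equation}
Let $\mu$ be the true state of the memory given $(w,\y)$. From $\mu\le\e^m\pi$ and $W_x\le\one$ we get $p\le\e^md^kq_{\one/d}$, and the first claim follows.

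For a string $y$ of $i$ outcomes inside the block, let $\rho_y$ and $\tau_y$ be the unnormalized memory states in the true experiment and in the experiment defining $q_\sigma$. Put $F_i:=\sum_yQ^*_\alpha(\rho_y\|\tau_y)$. Then $F_0=Q^*_\alpha(\mu\|\pi)\ge\e^{-(1-\alpha)m}$. Given $y$, the next input $x(y)$ is fixed, and both experiments use the same instrument. By Lemma~\ref{lemm:Q}(a),
\[
F_{i+1}\ge\sum_yQ^*_\alpha(W_{x(y)}\otimes\rho_y\|\sigma\otimes\tau_y)\ge F_i\min_xQ^*_\alpha(W_x\|\sigma).
\]
Discarding the memory gives $Q_\alpha(p\|q_\sigma)\ge F_k$. Now choose $\sigma$ attaining $C_\alpha^*$ and use Eq.~\eqref{eq:universal}.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:sandwiched}}
Fix $\alpha_0$ with $C_{\alpha_0}<R$, and let $k:=\lceil\theta^{2/3}n\rceil$. Since $\theta n\ge\log2$, for small $\theta_0$ we have $k\le2\theta^{2/3}n\le n$. Hence $k\sqrt N\le2\theta^{1/3}n$ and $\delta\le d^2\theta^{1/3}\le1$. Put
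\[
r:=R-2(K_0+R)\theta^{1/3},\qquad E:=\Esp^*(R)+(R-r+\delta)/\alpha_0 .
\]
For small $\theta_0$ we have $C^*_{\alpha_0}+\delta\le r$, so Proposition~\ref{prop:dummy} yields all three conditions in Eq.~\eqref{eq:chain}. By Eq.~\eqref{eq:N}, $Nkr+K_0k\sqrt N\le nR$. Proposition~\ref{prop:chain} then bounds the error probability from below by $\exp\{-(n+k)E-2K_0\theta^{1/3}n\}$, which has the stated form. \qed

\section{Pure-State Channels near Capacity}\label{sec:pure}

Throughout this section $\W$ is a pure-state channel with $C_0<C$. Any two distinct nonorthogonal states give an example. We may assume that the $W_x$ are distinct and that the $\psi_x$ span $\Hs$. Constants depend only on $\W$. The phrase ``for small $t$ and large $k$'' means for $0<t<t_0(\W)$ and $k\ge k_0(\W,t)$.

\begin{theo}[Subquadratic Reliability]\label{theo:pure}
Let $\W$ be a pure-state channel with $C_0<C$. There are $A,\Delta_0>0$ such that, for $0<\Delta<\Delta_0$,
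\[
\frac{\Delta^3}{A}\le\Estr(C-\Delta)\le A\,\Delta^2\,\frac{\log\log(1/\Delta)}{\log(1/\Delta)} .
\]
Moreover, $\Estr(R)/E(R)\to0$ as $R\uparrow C$.
\end{theo}

The upper bound follows from a converse for list decoding. A \emph{list decoder of size $L$} is a POVM $\{\Pi_\Ls\}$ indexed by sets $\Ls$ of at most $L$ messages. It errs when the transmitted message is not in $\Ls$.

\begin{theo}[Converse for List Decoding of Decodable Codes]\label{theo:list}
Let $\W$ be a pure-state channel with $C_0<C$. There is $A_1>0$ such that the following holds for small $t$ and large $k$. Consider $M\ge\e^{k(C-t/2)}$ states $W_{\x(w)}\otimes\mu_w$, where $\x(w)\in\X^k$ and the $\mu_w$ are arbitrary states on a space $\K$ with $\log\dim\K\le tk/16$. Suppose that some measurement identifies $w$ with average error probability at most $1/2$. Then every list decoder of size at most $\e^{\omega(t)tk/64}$ has average error probability at least $\e^{-A_1t^2k}$.
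\end{theo}

\subsection{The Converse for List Decoding}
The proof counts dimensions. The first lemma maps the codewords to nearby product vectors by an operator whose squared Hilbert--Schmidt norm is much smaller than $M$. It is proved in Appendix~\ref{app:filter}.

\begin{lemm}[Compression]\label{lemm:filter}
There is $K>0$ such that, for small $t$, large $k$ and every composition $P$ of length $k$, there exist unit vectors $(\varphi_a)_{a\in\X}$ and an operator $F$ on $\Hs^{\otimes k}$ with
\[
\langle\varphi_a|\psi_a\rangle>0,\qquad\|\varphi_a-\psi_a\|\le Kt,\qquad\|F\|\le\e^{Kt^2k},\qquad\Tr[FF^\dagger]\le\e^{k(C-t)},
\]
and $\|F\psi_\x-\varphi_\x\|\le1/16$ for every $\x$ of composition $P$.
\end{lemm}

Given these vectors, let $U_a$ be the plane rotation with $U_a\varphi_a=\psi_a$, so that $\|U_a-\one\|\le Kt$. Put
\[
\tau:=\log(1/t),\qquad\gamma:=t\tau^2,\qquad G_a:=(1-\gamma)\one+\gamma\proj{\varphi_a}.
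\]
If a vector $\lambda$ detects $\psi_\x$, then $G_\x U_\x^\dagger\lambda$ detects $\varphi_\x$ with the same overlap. The next lemma shows that these modified vectors nearly obey the normalization of a POVM on every short list. It assumes nothing about the minimum distance of the code.

\begin{lemm}[Localization]\label{lemm:local}
For small $t$ and large $k$ the following holds, with $\K$ of any finite dimension. Let $|\Ls|\le L:=\e^{\omega(t)tk/64}$. For $w\in\Ls$ let $\x(w)\in\X^k$ and $\lambda_w\in\Hs^{\otimes k}\otimes\K$, with $\sum_w\proj{\lambda_w}\le\one$. Then the vectors $\xi_w:=G_{\x(w)}U_{\x(w)}^\dagger\lambda_w$ satisfy
\[
\Big\|\sum_{w\in\Ls}\proj{\xi_w}\Big\|\le\e^{tk/4}.
\]
\end{lemm}

\begin{proof}
The left-hand side is the norm of the Gram matrix $\Gamma:=(\langle\xi_w|\xi_{w'}\rangle)_{w,w'\in\Ls}$.

\emph{Step 1: distant words.} There is $c\in(0,1/2]$ such that $|\langle\varphi_a|\varphi_b\rangle|\le1-2c$ for $a\ne b$ and small $t$. With $N_a:=\one-\proj{\varphi_a}$, this gives $N_a+N_b\ge2c\one$. Since
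$G_aG_b=\one-\gamma(N_a+N_b)+\gamma^2N_aN_b$, we have $\|G_aG_b\|\le1-c\gamma$ once $\gamma\le c$. Hence
\begin{equation}\label{eq:far}
|\Gamma_{ww'}|\le\exp\{-c\gamma\,d_H(\x(w),\x(w'))\}.
\end{equation}

\emph{Step 2: words in one ball.} Define $\eta>0$ by $(1+4|\X|K^2)\sqrt\eta=1/16$. Let $\mathcal{B}\subseteq\Ls$ be a set whose words lie within distance $\eta k$ of some $\mathbf z\in\X^k$. We claim that the principal submatrix $\Gamma_{\mathcal B}$ satisfies
\begin{equation}\label{eq:near}
\|\Gamma_{\mathcal{B}}\|\le\e^{tk/7}.
\end{equation}
Write $\Ad_X(Y):=XYX^\dagger$, and write $\Phi\preceq\Phi'$ if $\Phi'-\Phi$ is completely positive. This order is preserved by tensor products of completely positive maps.

For $u>0$ we have $\Ad_{X+X'}\preceq(1+u)(\Ad_X+u^{-1}\Ad_{X'})$, the difference being $\Ad_{\sqrt uX-X'/\sqrt u}$. Take $u:=t/\sqrt\eta$ and
\[
\mathcal{D}_b:=\Ad_{U_b^\dagger}+\,u^{-1}\sum_{a\in\X}\Ad_{U_a^\dagger-U_b^\dagger}.
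\]
Then $\Ad_{U_b^\dagger}\preceq\mathcal{D}_b$, and $\Ad_{U_a^\dagger}\preceq(1+u)\mathcal{D}_b$ for all $a$. Both $\mathcal D_b$ and its adjoint send $\one$ to an operator of norm at most $1+4|\X|K^2t^2/u$. Therefore
\[
Y:=\sum_{w\in\mathcal B}\Ad_{U_{\x(w)}^\dagger}(\proj{\lambda_w})\le(1+u)^{\eta k}\,\mathcal{D}_{\mathbf z}\Big(\sum_{w\in\mathcal B}\proj{\lambda_w}\Big)
\]
satisfies $\|Y\|\le\e^{tk/16}$ and $\Tr Y\le\e^{tk/16}L$, by the choice of $\eta$.

Next, let $\mathcal{N}(X):=(1-\gamma)X+\gamma\Tr[X]\one$. For every $a$,
\[
\Ad_{G_a}\preceq(1-\gamma)\,\mathrm{id}+\gamma\Ad_{\proj{\varphi_a}}\preceq\mathcal{N}.
\]
The first difference is $\gamma(1-\gamma)\Ad_{N_a}$. For the second, $X\mapsto\Tr[X]\one$ equals $\sum_{i,j}\Ad_{|i\rangle\langle j|}$ in any orthonormal basis. It follows that $\sum_{w\in\mathcal B}\proj{\xi_w}\le\mathcal{N}^{\otimes k}(Y)$.

The map $\mathcal N$ is a multiple of a depolarizing channel. King \cite[Theorem~3]{Kin03} proved that the maximal output Schatten norm of any order at least $1$ is multiplicative for the product of a depolarizing channel with an arbitrary channel. So for $\zeta>0$ and every state $\rho$ on $\Hs^{\otimes k}\otimes\K$,
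\[
\|\mathcal{N}^{\otimes k}(\rho)\|_{1+\zeta}\le\big(1+(d-1)\gamma^{1+\zeta}\big)^{k/(1+\zeta)}\le\exp\{d\gamma^{1+\zeta}k\}.
\]
As $\mathcal N$ is self-adjoint, H\"older's inequality gives
\[
\|\Gamma_{\mathcal B}\|\le\max_\rho\Tr[Y\mathcal N^{\otimes k}(\rho)]\le\|Y\|_{1+1/\zeta}\exp\{d\gamma^{1+\zeta}k\}\le\e^{tk/16}L^{\zeta}\exp\{d\gamma^{1+\zeta}k\}.
\]
Take $\zeta:=4/\omega(t)=4(\log\tau)/\tau$, so that $L^\zeta=\e^{tk/16}$. For small $t$ we have $\gamma\le t^{3/4}$, hence $\gamma^\zeta\le\tau^{-3}$ and $\gamma^{1+\zeta}\le t/\tau$. This proves Eq.~\eqref{eq:near} once $1/8+d/\tau\le1/7$.

\emph{Step 3: combining the two ranges.} Let $J:=2\lceil\tau\rceil$. Obtain $\Gamma'$ from $\Gamma$ by setting to zero the entries with $d_H(\x(w),\x(w'))>\eta k/J$. For small $t$,
\[
c\gamma\eta k/J\ge c\eta\,t\tau k/4\ge\log L .
\]
By Eq.~\eqref{eq:far}, each deleted entry has modulus at most $1/L$, so $\|\Gamma-\Gamma'\|\le1$.

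The diagonal entry $(\Gamma'^J)_{ww}$ is a sum over closed paths of $J$ steps. These paths stay in the set $\mathcal B(w)$ of indices whose words are within $\eta k$ of $\x(w)$. Since $\Gamma'$ is Hermitian and $J$ is even,
\[
\|\Gamma'\|^J\le\Tr[\Gamma'^J]\le\sum_{w\in\Ls}\|\Gamma'_{\mathcal B(w)}\|^J\le L\,(1+\e^{tk/7})^J.
\]
Finally $L^{1/J}\le\e^{tk/16}$, so $\|\Gamma\|\le1+\e^{tk/16}(1+\e^{tk/7})\le\e^{tk/4}$ for large $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:list}]
After purification, we may assume that the $\mu_w$ are unit vectors and that $\dim\K\le\e^{tk/8}$. Put $\phi_w:=\psi_{\x(w)}\otimes\mu_w$. Let $\{\Lambda_w\}$ be the measurement identifying $w$. Take $A_1:=3K$, and suppose that a list decoder $\{\Pi_\Ls\}$ of the stated size has error probability below $\e^{-A_1t^2k}$. Put $T_w:=\sum_{\Ls\ni w}\Pi_\Ls$.

At least $M/3$ messages satisfy $\langle\phi_w|\Lambda_w|\phi_w\rangle\ge1/4$. By Markov's inequality, for large $k$ all but $M/6$ messages satisfy $\|(\one-T_w)\phi_w\|\le\e^{-Kt^2k}/16$. So there is a set $\mathcal G$ of messages with both properties, whose words share a composition $P$, with
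\begin{equation}\label{eq:good}
|\mathcal G|\ge\frac{\e^{k(C-t/2)}}{6(k+1)^{|\X|}}.
\end{equation}

Apply Lemma~\ref{lemm:filter} to $P$. For $w\in\mathcal G$ let $\lambda_w:=\Lambda_w\phi_w$, so that $\sum_w\proj{\lambda_w}\le\sum_w\Lambda_w^2\le\one$. Define $\xi_w$ as in Lemma~\ref{lemm:local}. Then $\|\xi_w\|\le1$, and $U_\x G_\x\varphi_\x=\psi_\x$ gives
\[
\langle\xi_w|\varphi_{\x(w)}\otimes\mu_w\rangle=\langle\lambda_w|\phi_w\rangle\ge1/4.
\]
The vector $FT_w\phi_w$ is within $1/16+1/16$ of $\varphi_{\x(w)}\otimes\mu_w$. By the Cauchy--Schwarz inequality,
\[
\frac1{64}\le|\langle\xi_w|FT_w|\phi_w\rangle|^2\le\langle\xi_w|FT_wF^\dagger|\xi_w\rangle .
\]
Summing over $\mathcal G$ and applying Lemma~\ref{lemm:local} to each list, we get
\[
\frac{|\mathcal G|}{64}\le\sum_\Ls\Tr\Big[F\Pi_\Ls F^\dagger\sum_{w\in\Ls\cap\mathcal G}\proj{\xi_w}\Big]\le\e^{tk/4}\,\e^{k(C-t)}\dim\K\le\e^{k(C-5t/8)}.
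\]
This contradicts Eq.~\eqref{eq:good} for large $k$.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:pure}}
We first turn Theorem~\ref{theo:list} into a bound on the R\'enyi capacity of a measured block.

\begin{prop}\label{prop:measured}
Let $s:=128A_1t/\omega(t)$ and $\alpha_0:=1/(1+s)$. For small $t$, large $k$ and $\log\dim\K\le tk/16$, consider any POVM on $\Hs^{\otimes k}\otimes\K$ with finitely many outcomes. Let $p_{\x,\mu}$ be its outcome law on $W_\x\otimes\mu$. There is a distribution $q'$ such that $D_{\alpha_0}(p_{\x,\mu}\|q')\le k(C-t/4)$ for all words $\x$ and all states $\mu$.
\end{prop}

\begin{proof}
For a finitely supported distribution $P$ on pairs $(\x,\mu)$, let
\[
E_0(P):=-\log\sum_y\big(\mathbb{E}_P[p_{\x,\mu}(y)^{\alpha_0}]\big)^{1+s}.
\]
The R\'enyi radius of a classical channel equals its R\'enyi capacity \cite{Nak19a}, that is, $\min_{q'}\sup_{\x,\mu}D_{\alpha_0}(p_{\x,\mu}\|q')=\sup_PE_0(P)/s$. If the claim fails, then $E_0(P)>sk(C-t/4)$ for some $P$.

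Draw $M:=\lceil\e^{k(C-t/2)}\rceil$ pairs independently from $P$, with outcome laws $p_w$. Let $\epsilon_L$ be the error probability of listing the $L$ most likely messages. We follow Gallager \cite{Gal68}. The indicator of an error on message $w$ is at most $\big(L^{-1}\sum_{w'\ne w}(p_{w'}/p_w)^{\alpha_0}\big)^s$. Since $s\le1$, Jensen's inequality gives
\[
\mathbb{E}[\epsilon_L]\le\Big(\frac{M-1}{L}\Big)^s\e^{-E_0(P)}\le L^{-s}\e^{-stk/4}.
\]
Take $L:=\lfloor\e^{\omega(t)tk/64}\rfloor\ge\e^{\omega(t)tk/128}$. For large $k$, some code has $\epsilon_1+L^s\epsilon_L<1/2$. This code has $\epsilon_1<1/2$ and $\epsilon_L<L^{-s}\le\e^{-A_1t^2k}$, contrary to Theorem~\ref{theo:list}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:pure}]
\emph{Upper bound.} Let $R=C-\Delta$ and $t:=12\Delta$, and take $s,\alpha_0$ from Proposition~\ref{prop:measured}. Consider memory $\theta n$ with $\sqrt\theta\le\Delta/2$, and blocks of length $k:=\lceil\sqrt\theta\,n\rceil$. Then $\log\dim\K\le tk/16$.

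Given the earlier record, the receiver's actions in a block form one POVM on $\Hs^{\otimes k}\otimes\K$. As there is no feedback, this POVM acts on a state $W_\x\otimes\mu$. Let $\bar q:=(q+q')/2$, with $q$ and $q'$ from Propositions~\ref{prop:dummy} and \ref{prop:measured}. For large $n$,
\[
p\le(\e d)^k\bar q,\qquad D_{\alpha_0}(p\|\bar q)\le k(C-2\Delta),\qquad\sup_{0<\alpha<1}D_\alpha(p\|\bar q)\le k(C+\Delta).
\]
So Eq.~\eqref{eq:chain} holds for $\bar q$ with $r=C-2\Delta$ and $E=3\Delta s$. By Eq.~\eqref{eq:N}, $k\sqrt N\le2\theta^{1/4}n$ for large $n$, and $Nkr+K_0k\sqrt N\le nR$ when $\theta$ is small enough. Proposition~\ref{prop:chain} gives
\[
\limsup_{n\to\infty}-\frac1n\log\epsilon_{\mathrm{str}}(n,R,\theta n)\le3\Delta s(1+\sqrt\theta)+2K_0\theta^{1/4}.
\]
Letting $\theta\downarrow0$, we obtain $\Estr(C-\Delta)\le3\Delta s=O(\Delta^2/\omega(\Delta))$.

\emph{Lower bound.} Let $\sigma=\sigma_P$ for a capacity-achieving $P$. Burnashev and Holevo \cite{BH98} give codes of length $k$ with $M$ messages and average error probability at most $2M^u(\Tr\sigma^{1+u})^k$, for $0\le u\le1$. Since $-\log\Tr\sigma^{1+u}=uC-O(u^2)$, we have $E(C-\Delta)=\Omega(\Delta^2)$. With the upper bound, this proves $\Estr(R)/E(R)\to0$.

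The rest is Forney's concatenation \cite{For66}. By expurgation, for some constant $c>0$ and all large $k$ there is an inner code with $M\ge\e^{k(C-\Delta/2)}$ messages and maximal error probability at most $\e^{-c\Delta^2k}$. Put $\beta:=\Delta/(5C)$. A greedy choice gives an outer code of length $N$ that corrects $\beta N$ wrong symbols and has at least $2^{-N}M^{(1-2\beta)N}$ words. For large fixed $k$, the overall rate exceeds $C-\Delta$, the memory does not grow with $N$, and the error probability is at most $2^N\e^{-c\Delta^2k\beta N}$. Hence $\Estr(C-\Delta)\ge c\beta\Delta^2$.
\end{proof}

\section{Binary Pure-State Channels with Feedback}\label{sec:feedback}

Up to phases and a change of basis, two distinct nonorthogonal pure states have the form
\[
\psi_x=\sqrt{1-\kappa}\,|0\rangle+(-1)^x\sqrt\kappa\,|1\rangle,\qquad x\in\{0,1\},\quad0<\kappa<1/2.
\]
Write $h$ for the binary entropy and $D(\kappa'\|\kappa)$ for the binary relative entropy. The capacity is $C=h(\kappa)$.

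\begin{theo}[Exact Exponent with Feedback]\label{theo:feedback}
For each $\kappa\in(0,1/2)$ there is $R_1<C$ such that, for all $R\in(R_1,C)$,
\[
\Efb(R)=\Esp^*(R)=D(\kappa'\|\kappa),\qquad\text{where }\kappa'\in(0,\kappa)\text{ solves }h(\kappa')=R.
\]
Every smaller exponent is attained with a memory that does not grow with $n$.
\end{theo}

The same expression arises in \cite{WHMC26} when the phase of the states is unknown. Our scheme uses the weight measurement of entanglement concentration \cite{BBPS96} and the unambiguous measurement for symmetric states \cite{CB98}. The latter is repeated in the manner of a strong uniform time \cite{AD87}.

For $g\in\mathbb F_2^\ell$, let $\nu_g$ be the uniform distribution on $\{0,g\}$. For a distribution $\lambda$ on $\mathbb F_2^\ell$, let $\chi(\lambda):=2^\ell\sum_v\lambda(v)^2$. The next lemma is proved in Appendix~\ref{app:flat}.

\begin{lemm}\label{lemm:flat}
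For every $\lambda$ and every integer $r\ge1$ there are $g_1,\dots,g_r\in\mathbb F_2^\ell$ with
\[
1-2^\ell\min(\lambda*\nu_{g_1}*\cdots*\nu_{g_r})\le\sqrt{2\ell\chi(\lambda)}\;2^{-r/2}.
\]
\end{lemm}

\begin{proof}[Proof of Theorem~\ref{theo:feedback}]
\emph{Step 1: the exponent.} For $0<s<1$, let
\[
E_0^*(s):=-(1-s)\log\big[(1-\kappa)^{\frac1{1-s}}+\kappa^{\frac1{1-s}}\big]=\min_{0\le\kappa'\le1}\big[D(\kappa'\|\kappa)+sh(\kappa')\big].
\]
The minimizer $\kappa_s$ satisfies $\frac{\kappa_s}{1-\kappa_s}=(\frac{\kappa}{1-\kappa})^{1/(1-s)}$. For $\alpha=1/(1+s)$ we have $sD^*_\alpha(W_x\|\sigma)=-\log\langle\psi_x|\sigma^s|\psi_x\rangle$. The choice $\sigma=\mathrm{diag}(1-\kappa_s,\kappa_s)$ gives $sC^*_\alpha\le E_0^*(s)$. The choice $\sigma=\proj0$ shows that $C_0$, and $C_\alpha^*$ for $\alpha\le1/2$, are at most $-\log(1-\kappa)<C$.

So for small $s$ and $R=h(\kappa_s)$, Theorem~\ref{theo:sandwiched} gives
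\[
\Efb(R)\le\Esp^*(R)\le\sup_{0<s'<1}[E^*_0(s')-s'R]=E^*_0(s)-sR=D(\kappa_s\|\kappa).
\]
These rates fill an interval ending at $C$. It remains to attain $E_0^*(s)-sR$ for small $s$.

\emph{Step 2: operations on the memory.} The message is sent in packets $u\in\mathbb F_2^\ell$. For a distribution $\lambda$ on $\mathbb F_2^\ell$, put
\[
\Phi^\lambda_u:=\sum_v\sqrt{\lambda(v)}\,(-1)^{u\cdot v}|v\rangle .
\]
The families $(\Phi_u^\lambda\otimes\Phi_u^{\lambda'})_u$ and $(\Phi_u^{\lambda*\lambda'})_u$ have the same Gram matrix. The receiver can therefore \emph{merge} two such states into one without knowing $u$. If it learns the bit $g\cdot u$, it can merge in $\Phi_u^{\nu_g}$.

An \emph{attempt} is the two-outcome instrument with positive diagonal Kraus operators whose success operator is $\sum_v\sqrt{\min\lambda/\lambda(v)}\,\proj v$, or zero if $\min\lambda=0$. It succeeds with probability $2^\ell\min\lambda$. On success the states are orthonormal, and $u$ is read without error. On failure the unnormalized state has weights $\lambda-\min\lambda$.

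Convolution with a distribution fixes constant functions. So, by induction, when merges and attempts alternate, the probability that all attempts so far have failed is $1-2^\ell\min\lambda_{\mathrm{tot}}$. Here $\lambda_{\mathrm{tot}}$ is the convolution of all distributions merged before the latest attempt.

\emph{Step 3: the first phase of a packet.} This phase runs in rounds of $b\ge2$ channel uses. In each round, independent uniform vectors $g_1,\dots,g_b$ are drawn from common randomness, and the bits $g_i\cdot u$ are sent. The receiver measures the Hamming weight $j$ of the $b$ qubits. The outcome is binomial with parameters $(b,\kappa)$, independently of $u$ and of the $g_i$. The resulting states have the same Gram matrix as the $\Phi_u^{\lambda'}$, where $\lambda'$ is the law of $\sum_iz_ig_i$ for a uniform string $z$ of weight $j$. The receiver merges this state into its memory.

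Let $\Omega_i$ be the product of the numbers $\binom bj$ over the first $i$ rounds. The phase ends at the first round with $\Omega_i\ge2^\ell$, after $T_1$ channel uses, and the memory then holds some $\Phi_u^\lambda$. Two distinct strings $z$ have equal sums with probability $2^{-\ell}$. So, given all the measured weights, $\chi(\lambda)$ has mean at most $2$.

Put $\rho:=E^*_0(s)-s\log(b+1)/b$, with $b$ so large that $\rho>0$. By H\"older's inequality,
\[
\mathbb{E}\bigg[\binom bj^{-s}\bigg]=\sum_{j=0}^b\binom bj^{1-s}\kappa^j(1-\kappa)^{b-j}\le(b+1)^s\e^{-bE_0^*(s)}=\e^{-\rho b}.
\]
Thus $\e^{\rho bi}\Omega_i^{-s}$ is a nonnegative supermartingale. The phase ends almost surely, with $\Omega_i\le2^{\ell+b}$, so
\begin{equation}\label{eq:T1}
\mathbb{E}[\e^{\rho T_1}]\le2^{s(\ell+b)}.
\end{equation}

\emph{Step 4: the second phase.} For $i=1,2,\dots$, the sender delivers the $2^i$ parities $g\cdot u$ that Lemma~\ref{lemm:flat} supplies for $\lambda$ and $r=2^i$. The receiver merges them and makes an attempt. The packet ends at the first success, after $T_2$ further channel uses. Convolution cannot decrease a minimum, so the first $i$ attempts all fail with probability at most $\sqrt{2\ell\chi(\lambda)}\,2^{-2^{i-1}}$.

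Each parity is repeated until unambiguous discrimination of $\psi_0$ and $\psi_1$ succeeds. This takes an independent geometric time $T$ with parameter $2\kappa$. Since $\rho\le s\log2$, we have $\mathbb E[\e^{\rho T}]\le2^{1/16}$ for all $s$ below a threshold depending only on $\kappa$. Fewer than $2^{i+2}$ parities precede attempt $i+1$. Hence, given the first phase,
\[
\mathbb{E}[\e^{\rho T_2}]\le2+\sqrt{2\ell\chi(\lambda)}\sum_{i\ge1}2^{-2^{i-1}+2^{i-2}}\le2+2\sqrt{2\ell\chi(\lambda)}.
\]
Given only the measured weights, which determine $T_1$, this has mean at most $6\sqrt\ell$. With Eq.~\eqref{eq:T1}, we get $\mathbb E[\e^{\rho(T_1+T_2)}]\le6\sqrt\ell\,2^{s(\ell+b)}$.

\emph{Step 5: the code.} Send $B:=\lceil nR/(\ell\log2)\rceil$ packets in turn, and stop at time $n$. Feedback lets the sender follow the protocol, and $\ell+b$ qubits of memory suffice. An error occurs only if the packets are unfinished at time $n$. Their durations are independent, so this has probability at most
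\[
\e^{-\rho n}\big(6\sqrt\ell\,2^{s(\ell+b)}\big)^B .
\]
Some fixed value of the common randomness does at least as well. Let $n\to\infty$, then $\ell\to\infty$, then $b\to\infty$. The exponent tends to $E^*_0(s)-sR$.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

The exponent in the bound of \cite{CHT19} is optimal at high rates for unrestricted receivers. With sublinear quantum memory it can be replaced by the sandwiched exponent, which is exact for binary pure-state channels with feedback near capacity. Without feedback, every pure-state channel with $C_0<C$ loses an unbounded factor as the rate approaches capacity.

Three questions remain open. The first is the order of $\Estr(C-\Delta)$ for pure states, which lies between $\Delta^3$ and $\Delta^2/\omega(\Delta)$. The second is whether Theorem~\ref{theo:pure} extends to noncommuting mixed states. Lemma~\ref{lemm:local} relies on purity, and Theorem~\ref{theo:sandwiched} need not improve on $\Esp$ when the outputs commute with the optimal $\sigma$. The third is whether $\Efb=\Esp^*$ for other channels or at lower rates.

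\appendix

\section{Proof of Lemma~\ref{lemm:filter}}\label{app:filter}

For a pure-state channel, $C=\max_PS(\sigma_P)$, where $S$ is the von Neumann entropy. The maximizing state $\sigma$ is unique. It satisfies $D(W_a\|\sigma)\le C$ for all $a$, with equality on the support of every maximizing $P$ \cite{SW01}. In particular, $\sigma$ has full rank.

Put $H:=-\log\sigma-C\one$ and $V:=\Tr[\sigma H^2]$. If $V=0$, then $\|\sigma\|=\e^{-C}$, and Eq.~\eqref{eq:C0} contradicts $C_0<C$. So $V>0$. Let $V(P)$ be the $P$-average of the variance of $H$ in the state $\psi_a$. It equals $V$ for every maximizing $P$. By compactness, there is $\delta_0>0$ such that $S(\sigma_P)\le C-2\delta_0$ whenever $V(P)\le V/2$.

\emph{Case 1: $V(P)\le V/2$.} Take $\varphi_a:=\psi_a$. Let $F$ be the spectral projection of $\sigma_P^{\otimes k}$ for the eigenvalues at least $\e^{-k(C-\delta_0)}$. Its rank is at most $\e^{k(C-\delta_0)}$. In the state $\psi_\x$, the observable $-\log\sigma_P^{\otimes k}$ has mean $kS(\sigma_P)$ and variance at most $k\Tr[\sigma_P\log^2\sigma_P]\le kd$. Chebyshev's inequality proves the lemma for $t\le\delta_0$.

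\emph{Case 2: $V(P)>V/2$.} Let $f_a(u):=\log\langle\psi_a|\e^{-uH}|\psi_a\rangle$ and $f:=\sum_aP(a)f_a$. Then $f(0)=0$, $f'(0)\ge0$ and $f''(0)=V(P)$. The first three derivatives of $f$ are bounded uniformly in $P$. With $u:=4t/V$, it follows that
\[
f'(u)\ge2t-O(t^2),\qquad uf'(u)-f(u)=O(t^2).
\]
Let $\varphi_a:=\e^{-(uH+f_a(u))/2}\psi_a$. This is a unit vector with $\langle\varphi_a|\psi_a\rangle>0$ and $\|\varphi_a-\psi_a\|=O(t)$.

Let $H_k$ be the sum of $H$ over the $k$ sites, and let $\Pi$ be its spectral projection for $|H_k+kf'(u)|\le t^2k$. Put $F:=\Pi\,\e^{-(uH_k+kf(u))/2}$, so that $F\psi_\x=\Pi\varphi_\x$. In the state $\varphi_\x$, the observable $H_k$ has mean $-kf'(u)$ and variance at most $k\|H\|^2$. Hence $\|F\psi_\x-\varphi_\x\|\le1/16$ for large $k$. Also,
\[
\|F\|^2\le\exp\{k(uf'(u)-f(u)+ut^2)\}=\e^{O(t^2)k}.
\]
On the range of $\Pi$, we have $\sigma^{\otimes k}=\e^{-kC-H_k}\ge\e^{-k(C-f'(u)+t^2)}$. Thus $\Tr\Pi\le\e^{k(C-2t+O(t^2))}$, and $\Tr[FF^\dagger]\le\|F\|^2\Tr\Pi\le\e^{k(C-t)}$ for small $t$. \qed

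\section{Proof of Lemma~\ref{lemm:flat}}\label{app:flat}

We use the potential function method for linear codes \cite{GHSZ02}. Write $\chi:=\chi(\lambda)$. Let $f_0:=2^\ell\lambda$ and $f_i(v):=f_{i-1}(v)+f_{i-1}(v+g_i)$, so that $2^{-r}f_r=2^\ell\,\lambda*\nu_{g_1}*\cdots*\nu_{g_r}$. For $\beta>0$, let $\Psi_i$ be the average of $\e^{-\beta f_i(v)}$ over $v$.

The average of $\Psi_i$ over $g_i$ is $\Psi_{i-1}^2$, so we can choose the $g_i$ in turn with $\Psi_r\le\Psi_0^{2^r}$. The function $f_0$ is nonnegative, with mean $1$ and second moment $\chi$. Hence $\Psi_0\le1-\beta+\beta^2\chi/2\le\e^{-\beta+\beta^2\chi/2}$. From $\e^{-\beta\min f_r}\le2^\ell\Psi_r$ we get
\[
2^{-r}\min f_r\ge1-\frac{\beta\chi}{2}-\frac{\ell}{\beta2^r}.
\]
The choice $\beta:=\sqrt{2\ell/(\chi2^r)}$ proves the lemma. \qed

\end{document}
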